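\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{PESTO: Offline Assortment Learning under Item Coverage\\ beyond the Multinomial Logit}
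\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller must choose an assortment from a log of past offers and purchases. The PASTA method of Dong et al.\ guarantees regret $\epsilon$ in a $d$-dimensional choice model once the entire optimal assortment has been offered about $d/\epsilon^2$ times. Its authors ask whether offers of the individual optimal items can suffice beyond the multinomial logit model. We prove that they do for a broad class of random utility models, including nested logit, mixed logit and probit. Suppose the law of the utility noise is known, assortments have at most $K$ items, and each optimal item has been offered $n_\star\ge\widetilde O(Kd)$ times, in any company. Then our rule has regret $O(\sqrt{K\log(Kd)/n_\star})$. This rate is minimax optimal up to a constant for $K\le d$. We also show that a burn-in of order $d$ becomes necessary when independence of irrelevant alternatives fails. For such models with fixed $K$, the number of offers needed per item is $\widetilde\Theta(d+\epsilon^{-2})$. An unknown noise law adds one term, which cannot be omitted. The main tool is an estimating equation with random complex weights, which cancel its nonlinear bias to all orders.
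\end{abstract}

\section{Introduction}\label{sec:intro}

A retailer deciding which products to display often has a long sales history and little room to experiment. That history covers only a tiny fraction of the possible assortments. The basic question of offline assortment learning is how much it must cover for a nearly optimal decision to be possible.

Dong, Mo, Qi, Shi, Fang and Tarokh~\cite{pasta} answer this question for general choice models. Their method, PASTA, maximizes the worst-case revenue over a likelihood-ratio confidence set. With $n$ observations and a family of effective dimension $D$, their regret bound has order
\begin{equation}\label{eq:pasta}
\sqrt{\frac{D\log(n/D)}{n\,\pi_S(s^\star)}},
\end{equation}
where $\pi_S(s^\star)$ is the probability that a logged offer is exactly the optimal assortment $s^\star$. The bound is empty if $s^\star$ is never offered as a whole, and it loses a factor $\sqrt D$ otherwise. For the multinomial logit (MNL) model, Han et al.~\cite{han} show that it is enough for each \emph{item} of $s^\star$ to be offered often. Dong et al.\ leave open the extension of such item coverage to a broader class of choice models.

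We give this extension, and we replace the dimension in the rate by its logarithm. The obstacle is that outside the MNL model the information on an item is entangled with the unknown utilities of the items displayed beside it. These may be numerous and poorly estimated. Their errors enter nonlinearly, and so create a bias that does not average out.

Our remedy is to multiply each observation in the estimating equation by an independent bounded complex weight $W$ with $\bbE W^k=0$ for all $k\ge2$. Such a weight satisfies
\begin{equation}\label{eq:identity}
\bbE[W\varphi(W)]=\varphi(0)\,\bbE W
\end{equation}
for holomorphic $\varphi$. In expectation, each observation therefore interacts only with the estimate computed without it, and the bias disappears. We call the resulting rule PESTO, for \emph{PESsimism with Trimming and cOmplex weights}.

\noindent{\bf Major Contributions.}
(1) For regular random utility models with $d$ features and a known noise law, PESTO has regret $O(\sqrt{K\log(Kd)/n_\star})$ after a burn-in $n_\star\ge\widetilde O(Kd)$. Here $n_\star$ counts the offers of the least offered optimal item. If the noise law is unknown, its estimation error is added to the bound. For arbitrary families PESTO retains the guarantee~\eqref{eq:pasta} (Theorem~\ref{thm:regret}).
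(2) The rate is optimal for every regular noise law when $K\le d$, and the burn-in is optimal in $d$ up to logarithms (Theorems~\ref{thm:lower} and~\ref{thm:burnin}).
(3) We construct dimension-free confidence intervals for analytic generalized linear models when the leverages are only polylogarithmically small (Theorem~\ref{thm:main}). This improves the known result even for the MNL model with features, where it lowers the required sample size from order $d^2$ to order $d$, up to logarithms, for well-conditioned logs and fixed $K$.

\noindent{\bf Paper Organization.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:method} presents the method and its general guarantees. Section~\ref{sec:app} treats specific models and lower bounds. Longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

\noindent{\bf Offline Assortment Optimization.}
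All guarantees we know of under coverage weaker than that of~\cite{pasta} assume MNL data. Han et al.~\cite{han} use rank-breaking to obtain the rate $\widetilde\Theta(K/\sqrt{n_\star})$ with one parameter per item, and Lu et al.~\cite{lu} extend this to robust objectives. Their attraction values may be arbitrarily small. We assume bounded utilities, as in~\cite{pasta}, so the powers of $K$ are not comparable. For MNL with features, the sharpest results we know are those of Han, Blanchet and Zhou~\cite{hbz} and Zhang et al.~\cite{zhang}. We compare with them in Section~\ref{sec:mnl}.

\noindent{\bf Pessimism.}
That a pessimistic rule needs accuracy only at the optimum is a standard principle~\cite{jin,rashidinejad}. Our revenue bands are the bandit confidence bounds of Rashidinejad et al.~\cite{rashidinejad} with a weighted union bound, and we claim no novelty for them. Li, Ma and Srebro~\cite{li} showed for linear bandits that coordinatewise confidence sets can outperform ellipsoids.

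\noindent{\bf Bias Correction.}
The bias caused by many nuisance parameters was identified by Neyman and Scott~\cite{neyman}. For logistic regression, Jun et al.~\cite{jun} obtain dimension-free intervals after about $d^2$ observations and ask for the optimal burn-in. Mason, Jun and Jain~\cite{mason} relate this burn-in to the bias of maximum likelihood. Lin et al.~\cite{lin} show that the jackknife lowers the threshold to $d^{3/2}$ for Z-estimators with i.i.d.\ data. Higher-order corrections in other settings include~\cite{koltchinskii,bonhomme,chang}. Stefanski~\cite{stefanski} used additive complex noise to undo Gaussian measurement error. This is the closest precedent we know for our multiplicative weights. With unit weights, our estimating equation is the first-order condition of a ridge-penalized Fenchel--Young loss~\cite{blondel}. The trimming step adapts the outlier removal of Dunagan and Vempala~\cite{dunagan}.

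\section{Offline Assortment Optimization under Item Coverage}\label{sec:setup}

\subsection{Offline Assortment Optimization}

There are $N$ items and a collection $\bbS$ of feasible assortments. Every feasible or logged assortment is a nonempty subset of $[N]$ with at most $K$ items. A customer offered $s$ chooses $a\in s_+=s\cup\{0\}$ with probability $p_0(a|s)$, where $0$ means no purchase. The model $p_0$ belongs to a known family $\cP$. The revenues $r(s,a)\ge0$ are known, with $r(s,0)=0$, and $r_s=\max_a r(s,a)$. Put
\[
\cV(s;p)=\sum_{a\in s}r(s,a)p(a|s),\qquad \cR(\widehat s)=\cV(s^\star;p_0)-\cV(\widehat s;p_0),
\]
where $s^\star$ is any maximizer of $\cV(\cdot\,;p_0)$ over $\bbS$.

The seller observes $(S_i,A_i)_{i\le n}$, with $n\ge2$. Given the offers, the choices $A_i\sim p_0(\cdot|S_i)$ are independent. We condition on the offers unless we say otherwise, so our upper bounds also apply to i.i.d.\ offers $S_i\sim\pi_S$, the setting of~\cite{pasta}. Coverage is measured by
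\[
n(s)=\#\{i:S_i=s\},\qquad n_j=\#\{i:j\in S_i\},\qquad n_\star=\min_{j\in s^\star}n_j .
\]
Always $n_\star\ge n(s^\star)$, and $n_\star$ can be of order $n$ while $n(s^\star)=0$.

\subsection{An Example of the Difficulty beyond MNL}\label{sec:example}

Under MNL the odds of buying item $1$ against buying nothing do not depend on the other items offered. This is independence of irrelevant alternatives (IIA), and it lets rank-breaking pool all offers of item $1$. Now put items $1$ and $2$ in one nest of a nested logit model with dissimilarity $\lambda=1/2$, and write $w_j$ for the exponential of the utility of item $j$. Under the offer $\{1,2\}$ these odds are $w_1^2/\sqrt{w_1^2+w_2^2}$. They equal $9/5$ both at $(3,4)$ and at $(9/4,27/16)$. To learn one item, the seller must account for its companions.

A second difficulty arises when $\lambda$ is unknown. Let $w_1=w_2=1$, let the revenues be $1$ and $0.6$, and suppose that only singletons are logged. The data then carry no information on $\lambda$. The assortment $\{1\}$ earns $1/2$, whereas $\{1,2\}$ earns $0.8\cdot2^\lambda/(1+2^\lambda)$. The latter exceeds $1/2$ at $\lambda=1$ and is below $1/2$ at $\lambda=1/2$. Any bound under item coverage must therefore contain a term for uncertainty about the substitution pattern.

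\section{Debiased Pessimistic Assortment Learning}\label{sec:method}

\subsection{PESTO Framework}\label{sec:framework}

We separate a choice model into utilities and a \emph{link}, which encodes the noise law. A link $\eta$ assigns to each assortment $s$ under consideration a map $P^\eta_s$ from $\bbR^{s_+}$ to the probability vectors on $s_+$. This map is unchanged when a constant is added to all coordinates. Fix $B>0$ and put
\[
\cK_s=\{u\in\bbR^{s_+}:\max_au_a-\min_au_a\le2B\},\qquad
\cK_s(\rho)=\cK_s+\{h\in\bbC^{s_+}:\|h\|_\infty\le\rho\}.
\]

\begin{definition}[Regular family]\label{def:regular}
Let $L\ge1$. A link is \emph{$L$-regular} if the following hold for every $s$, with $P=P_s^\eta$ and $m=|s|+1$.

(I) {\sc [Analyticity]} $P$ extends holomorphically to a neighborhood of $\cK_s(1/L)$, and $|P_a|\le L/m$ on $\cK_s(1/L)$.

(II) {\sc [Substitution]} On $\cK_s$ we have $P_a\ge1/(Lm)$, and $\partial_{a'}P_a=\partial_aP_{a'}\le-1/(Lm^2)$ for $a\ne a'$.

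Let $x_1,\dots,x_N\in\bbR^d$ be known features and $x_0=0$. A \emph{regular family} is any set of pairs $(\theta,\eta)$ with $\max_j|x_j^\top\theta|\le B$ and $\eta$ an $L$-regular link. A pair stands for the model $p(\cdot|s)=P_s^\eta((x_a^\top\theta)_{a\in s_+})$, and $(\theta_0,\eta_0)$ is the true pair. The link is \emph{known} if all pairs share the same $\eta$.
\end{definition}

Symmetry in (II) holds in smooth additive random utility models, where $P$ is the gradient of the expected maximal utility. Taking $d=N$ and unit vectors as features gives one free utility per item.

\paragraph{Notations.}
We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm. For complex vectors, $\langle v,v'\rangle=\operatorname{Re}v^*v'$ and $|v|_\Sigma^2=v^*\Sigma v$. The unit vectors are $e_a$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $B$ and $L$. The constants $R,c_0,C_0$ below also depend only on $B$ and $L$, and are fixed in Appendix~\ref{app:regret}. Let $\bar X_s$ be the matrix with rows $(x_a-\bar x_s)^\top$, $a\in s_+$, where $\bar x_s$ is the average of these $x_a$. Put $\Sigma_s=\bar X_s^\top\bar X_s/(|s|+1)$. For $\delta\in(0,1)$ set
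\[
\Lambda=\log\frac{5nN}{\delta},\qquad \ell=\frac{c_0}{K\Lambda^2},\qquad \rho=\frac1{16L^4},\qquad
n_{\rm b}=\frac{2d\log(1+n)}{\ell}\lesssim Kd\Lambda^3 .
\]

For a regular family, PESTO performs three steps on each of several \emph{pools} $I^\circ$ of observations. These are the full pool $[n]$ and the nonempty item pools $\{i:j\in S_i\}$. Within a pool, let $E$ be the span of the offered features, and regard $\Sigma_{S_i}$ and the matrices built from them as operators on $E$.

\emph{Step 1: trimming.}
Put $\Sigma_\circ=|I^\circ|^{-1}\sum_{i\in I^\circ}\Sigma_{S_i}$, which is positive definite on $E$. Start from $I=I^\circ$ and $\Sigma=\Sigma_\circ+\sum_{i\in I}\Sigma_{S_i}$. While some $i\in I$ has leverage $\tr(\Sigma^{-1}\Sigma_{S_i})>\ell$, delete the first such $i$ and update $\Sigma$. At the end, let $\widetilde n_j$ be the number of retained offers containing $j$. Put $\sigma_j=|x_j|_{\Sigma^{-1}}$, with $\sigma_j=\infty$ if $x_j\notin E$. Put $a_j=\widetilde n_j\sigma_j^2/(4K)$, with $a_j=0$ if $\widetilde n_j=0$.

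\emph{Step 2: weighting.}
Independently of the data, draw i.i.d.\ complex weights with
\begin{equation}\label{eq:weights}
|W_i|\le R,\qquad \bbE|W_i-1|\le 6/R,\qquad \bbE W_i^k=0\quad(k\ge2).
\end{equation}
Lemma~\ref{lem:weights} constructs them. On $\cU=\{z\in E+\ii E:\bar X_{S_i}z\in\cK_{S_i}(\rho)\text{ for all }i\in I\}$ define
\begin{equation}\label{eq:F}
F_\eta(z)=\Sigma_\circ z+\sum_{i\in I}W_i\,\bar X_{S_i}^\top\big\{P^\eta_{S_i}(\bar X_{S_i}z)-e_{A_i}\big\}.
\end{equation}

\emph{Step 3: testing.}
A pair $(\theta,\eta)$ passes the test of the pool if $F_\eta$ has a zero $z\in\cU$ with
\begin{equation}\label{eq:test}
|x_j^\top(z-\theta)|\le C_0\sigma_j\sqrt{t_j}.
\end{equation}
On the full pool this is required for all $j$, with $t_j=\log(5\min\{N,Kd/a_j\}/\delta)$. On the pool of item $j$ it is required for that item only, with $t_j=\log(5N/\delta)$.

Finally, let $\Omega^\circ\subseteq\cP$ be any preliminary uncertainty set, possibly computed from the same data. It can be the set used by PASTA, or all of $\cP$. Let $\Omega$ consist of the $p\in\Omega^\circ$ that pass all the tests and satisfy the revenue bands
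\begin{equation}\label{eq:band}
\Big|\cV(s;p)-\frac1{n(s)}\sum_{i:S_i=s}r(s,A_i)\Big|\le r_s\sqrt{\frac1{2n(s)}\log\frac{10n}{n(s)\delta}}
\qquad(s\in\bbS,\ n(s)\ge1).
\end{equation}
For a family that is not regular, only the bands are imposed. The output is
\[
\widehat s\in\argmax_{s\in\bbS}\ \inf_{p\in\Omega}\cV(s;p).
\]

\subsection{General Regret Guarantees}

We start from the usual inequality for pessimistic rules, which is also the starting point of~\cite{pasta}.

\begin{lemma}\label{lem:pess}
If $p_0\in\Omega$, then $\cR(\widehat s)\le\sup_{p\in\Omega}\{\cV(s^\star;p_0)-\cV(s^\star;p)\}$.
\end{lemma}
\begin{proof}
We have $\cV(\widehat s;p_0)\ge\inf_{p\in\Omega}\cV(\widehat s;p)\ge\inf_{p\in\Omega}\cV(s^\star;p)$.
\end{proof}

The uncertainty about the link that remains in $\Omega^\circ$ is
\[
\omega=\sup_{(\theta,\eta)\in\Omega^\circ}\dist(\eta,\eta_0),\qquad
\dist(\eta,\eta')=\max_s\sup_{u\in\cK_s(\rho)}(|s|+1)\|P_s^\eta(u)-P_s^{\eta'}(u)\|_\infty .
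\]

\begin{theorem}\label{thm:regret}
There is an event of probability at least $1-\delta$ on which the following hold whenever $p_0\in\Omega^\circ$.

(a) For every family $\cP$,
\[
\cR(\widehat s)\le\min\bigg\{\sup_{p\in\Omega^\circ}\{\cV(s^\star;p_0)-\cV(s^\star;p)\},\ \ r_{s^\star}\sqrt{\frac2{n(s^\star)}\log\frac{10n}{n(s^\star)\delta}}\bigg\}.
\]
(b) For a regular family with known link, $\cR(\widehat s)\lesssim r_{s^\star}\max_{j\in s^\star}\sigma_j\sqrt{\log(5N/\delta)}$, with $\sigma_j$ taken from the full pool. If $n_\star\ge n_{\rm b}$, then also
\begin{equation}\label{eq:main}
\cR(\widehat s)\lesssim r_{s^\star}\sqrt{\frac{K\log(5Kd/\delta)}{n_\star}} .
\end{equation}
(c) For every regular family, if $n_\star\ge n_{\rm b}$, then
\[
\cR(\widehat s)\lesssim r_{s^\star}\bigg\{\sqrt{\frac{K\log(5N/\delta)}{n_\star}}+\sqrt K\,\omega\bigg\}.
\]
\end{theorem}

When $\Omega^\circ$ is the set of PASTA, the first term in (a) is the quantity that~\cite{pasta} bounds by~\eqref{eq:pasta}. Their guarantee is thus preserved. The second term is the bandit bound. Parts (b) and (c) are the new results. They allow $n(s^\star)=0$, and they ask nothing of the coverage of items outside $s^\star$. No assortment has to be repeated.

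For i.i.d.\ offers put $\pi_\star=\min_{j\in s^\star}\bbP(j\in S)\ge\pi_S(s^\star)$. By Chernoff's bound, $n_\star\ge n\pi_\star/2$ except with probability $Ke^{-n\pi_\star/8}$. So~\eqref{eq:main} replaces $\pi_S(s^\star)$ in~\eqref{eq:pasta} by $\pi_\star$, and replaces $D\log(n/D)$ by $K\log(Kd)$.

\subsection{Validity of the Uncertainty Set}

Theorem~\ref{thm:regret} rests on two facts. The first is that trimming is cheap for every log.

\begin{lemma}\label{lem:trim}
In each pool at most $n_{\rm b}/2$ observations are deleted. Moreover $a_j\le1$ and $\sum_ja_j\le Kd$. If $n_j\ge n_{\rm b}$, then $\widetilde n_j\ge n_j/2$ and $\sigma_j^2\le8K/n_j$, both in the full pool and in the pool of item $j$.
\end{lemma}

The second is that, after trimming, the weighted equation estimates each utility as accurately as least squares would in a linear model, up to a constant.

\begin{theorem}\label{thm:valid}
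For a regular family, the following holds in all pools at once with probability at least $1-4\delta/5$. The map $F_{\eta_0}$ has a zero $\widehat z\in\cU$ that satisfies the required inequalities~\eqref{eq:test} with $\theta=\theta_0$, and
\begin{equation}\label{eq:stable}
|z-\widehat z|_\Sigma\lesssim|F_{\eta_0}(z)|_{\Sigma^{-1}}\qquad\text{for all }z\in\cU.
\end{equation}
\end{theorem}

This follows from Theorem~\ref{thm:main}, which is stated for general nonlinear regression. Its proof turns the noise on gradually. Identity~\eqref{eq:identity} keeps the mean of the solution near the truth as long as the solution stays where the equation is holomorphic. Concentration keeps the solution there as long as its mean is near the truth. A continuity argument combines the two.

\section{Applications}\label{sec:app}

We treat the three families of~\cite{pasta}. Their boundedness assumptions give $|x_j^\top\theta|\le B$ with $B=C_xC_\Theta$ in their notation. The proofs are in Appendix~\ref{app:applications}, where we also verify regularity of the probit link.

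\subsection{Multinomial Logit (MNL) Model}\label{sec:mnl}

The MNL link is $P^{\rm MNL}_a(u)=e^{u_a}/\sum_{a'\in s_+}e^{u_{a'}}$.

\begin{theorem}\label{thm:mnl}
The MNL link is $L$-regular with $L$ depending only on $B$. Hence Theorem~\ref{thm:regret}(b) applies.
\end{theorem}

Under IIA, rank-breaking already gives an item coverage bound without any burn-in of order $d$~\cite{han}. What is new for MNL is the first bound in (b), which pools information through the features and covers items that were never offered. The confidence bound behind the comparable guarantee in~\cite[Theorem 3.2]{zhang} assumes $|x_j|^2_{\mathcal I^{-1}}\le c/(d\log(N/\delta))$ for every logged item, where $\mathcal I$ is the Fisher information. Without regularization, $d\le n\max_j|x_j|^2_{\mathcal I^{-1}}$, so this forces $n\gtrsim d^2$. Our bound holds for every log. Moreover, nothing is trimmed if $\sigma_j^2\le\ell$ for all logged items at the start. For a well-conditioned log, meaning $\sigma_j^2\lesssim d/n$, this needs only $n\gtrsim Kd\Lambda^2$. In exchange, our constants depend exponentially on $B$, whereas those of~\cite{zhang} do not.

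\subsection{Latent Class Logit (LCL) Model}

Class $k$ has probability $\lambda_k$ and MNL parameter $\theta_k$. Take $\theta=\theta_1$ and the offsets $\xi_{ka}=x_a^\top(\theta_k-\theta_1)$, so that $|\xi_{ka}|\le2B$. The link is $P(u)=\sum_k\lambda_kP^{\rm MNL}(u+\xi_k)$.

\begin{theorem}\label{thm:lcl}
Every mixture of MNL links with offsets bounded by $2B$ is $L$-regular, with $L$ depending only on $B$. Hence~\eqref{eq:main} holds for $n_\star\ge n_{\rm b}$ when the mixing law is known, whatever the number of classes. Otherwise Theorem~\ref{thm:regret}(c) applies, and two LCL links satisfy $\dist(\eta,\eta')\lesssim\|\lambda-\lambda'\|_1+\max_{k,j}|\xi_{kj}-\xi'_{kj}|$.
\end{theorem}

\subsection{Nested Logit (NL) Model}

The items are partitioned into nests $\cN_k$ with dissimilarities $\lambda_k\in[1/C_\lambda,1]$. The no-purchase option is an extra nest with dissimilarity $1$. The link is
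\[
P_a(u)=\frac{e^{u_a/\lambda_k}V_k^{\lambda_k-1}}{\sum_lV_l^{\lambda_l}}\quad(a\in\cN_k),\qquad V_k=\sum_{a\in s_+\cap\cN_k}e^{u_a/\lambda_k}.
\]
Let $K_0\le K$ bound the number of items that an assortment takes from one nest. For this model, hidden constants depend only on $B$, $C_\lambda$ and $K_0$.

To reveal $\lambda_k$, the log must show some item of nest $k$ against competition of different strengths. That item need not be optimal. Write $V_k(s)$ for the true value of $V_k$ under the offer $s$. Put $\kappa_k(s,s')=|\log V_k(s)-\log V_k(s')|$ if $s\cap s'\cap\cN_k\neq\emptyset$, and $\kappa_k(s,s')=0$ otherwise. For i.i.d.\ offers define
\[
\nu=\min_k\ \max\ \bbE\,\kappa_k(S,S')^2,
\]
where $k$ ranges over the nests of items and the maximum is over couplings of $S,S'\sim\pi_S$. As in~\cite{pasta}, let $h^2(p,p_0,s)=\frac12\sum_a(\sqrt{p(a|s)}-\sqrt{p_0(a|s)})^2$ and $H^2(p,p_0)=\bbE\,h^2(p,p_0,S)$.

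\begin{theorem}\label{thm:nl}
The NL family is regular, with $L$ depending only on $B$, $C_\lambda$ and $K_0$. Let $n_\star\ge n_{\rm b}$ and $p_0\in\Omega^\circ$. On the event of Theorem~\ref{thm:regret}, the bound~\eqref{eq:main} holds if $\lambda$ is known. If $\lambda$ is unknown, the offers are i.i.d., and $\sup_{p\in\Omega^\circ}H^2(p,p_0)\le\alpha$, then
\[
\cR(\widehat s)\lesssim r_{s^\star}\bigg\{\sqrt{\frac{K\log(5N/\delta)}{n_\star}}+K\sqrt{\frac\alpha\nu}\bigg\}.
\]
\end{theorem}

The likelihood-ratio set of~\cite{pasta} has $\alpha=\widetilde O(D/n)$. The dimension is then divided by $n\nu$, which does not involve $s^\star$.

\subsection{Minimax Optimality}

The lower bound $\sqrt{d/n}$ of~\cite{pasta} uses instances with $\pi_S(s^\star)=1/d$. Its factor $\sqrt d$ thus reflects coverage and does not conflict with Theorem~\ref{thm:regret}. We now hold coverage fixed. In both theorems below the link is known, the revenues depend only on the item and lie in $[0,1]$, and rules may be randomized. The parameter $\theta$ ranges over $\max_j|x_j^\top\theta|\le B$.

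\begin{theorem}\label{thm:lower}
Let $d\ge2$, let $n_\star\ge K\log d$ be an integer, and take any $L$-regular link on the subsets of $[d+K-1]$ with at most $K$ items. There are features, revenues, a collection $\bbS$, and a log that offers each item of each feasible assortment $n_\star$ times, with the following property. For every rule there is a $\theta$ under which $\cR\gtrsim\sqrt{K\log d/n_\star}$ with probability at least $1/7$.
\end{theorem}

So~\eqref{eq:main} is sharp up to a constant for $K\le d$ and fixed $\delta$.

For the burn-in, take $K=2$ and $N=d+1\geq3$. Suppose that the pairs $\{1,j\}$, $3\le j\le d+1$, share one link. That is, the choice probabilities for $(0,1,j)$ are $f(u,v)\in\bbR^3$ when the utilities are $(0,u,v)$. Call $f$ \emph{$k$-curved} if, for some $|u|<B$, no nonzero homogeneous polynomial of degree $k$ vanishes on $\{f(u,v):|v|\le B\}$.

\begin{theorem}\label{thm:burnin}
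Let the link be $L$-regular and let $f$ be $k$-curved, $k\geq1$. There is $c_k>0$, independent of $d$, and there are features, revenues and a collection $\bbS$, such that every rule has $\cR\ge c_k$ with probability at least $3/8$ under some $\theta$. This holds in each of two designs:

(i) a fixed log with $n_\star=k(d-1)$;

(ii) i.i.d.\ offers with $\pi_\star=1/2$ and $n\le(d-1)^{k/(k+1)}$.

If $f$ is real analytic on $\bbR^2$ and tends to $(0,0,1)$ as $v\to\infty$, then it is $1$-curved whenever the odds of item $1$ against no purchase depend on $v$ for some $|u|<B$. The NL link of a single nest with irrational dissimilarity is $k$-curved for every $k$.
\end{theorem}

For links that violate IIA in this sense, and for fixed $K$, regret $\epsilon\le c_1$ therefore takes $\widetilde\Theta(d+\epsilon^{-2})$ offers per optimal item in the worst case. The first term has no counterpart under MNL. For NL with irrational dissimilarity, no constant multiple of $d$ is a sufficient burn-in for~\eqref{eq:main}.

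\section{Conclusion}

Coverage of the optimal items is enough for offline assortment learning well beyond the MNL model. With a known link, the dimension enters the rate only through a logarithm, and the price of leaving IIA is a burn-in that is nearly linear in the dimension.

The bounds on the burn-in differ by a factor of order $K\Lambda^3$. Some term for an unknown link is necessary, but we have not shown that $\sqrt K\omega$ is the best one. Our results are statistical: the constants are not optimized, and we make no claim about the cost of solving the max-min problem.

\appendix

\section{Main Technical Theorem: Estimating Equations with Complex Weights}\label{app:main}

This appendix does not refer to choice models. Fix $\Gamma,b\ge1$ and an index set $I$ with $|I|\le n$, where $n\ge2$. Let $X_i$ be deterministic real matrices with $d$ columns, let $\theta_0\in\bbR^d$, and let $Y_i=g_i(X_i\theta_0)+\varepsilon_i$. Assume the following.

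(A1) The $\varepsilon_i$ are independent, real and centered, with $|\varepsilon_i|\le b$ and $\|\bbE\varepsilon_i\varepsilon_i^\top\|\le\Gamma$.

(A2) The map $g_i$ is holomorphic near a convex set $\cD_i$ that contains the closed complex ball of radius $1/b$ about $X_i\theta_0$. On $\cD_i$ we have $\|Dg_i\|\le\Gamma$ and $\langle v,Dg_i\,v\rangle\ge|v|^2/\Gamma$ for all complex $v$.

(A3) The real matrix $\Sigma_\circ\succeq0$ satisfies $|\theta_0|_{\Sigma_\circ}\le\Gamma$. The matrix $\Sigma=\Sigma_\circ+\sum_iX_i^\top X_i$ is invertible, and $\tr(X_i\Sigma^{-1}X_i^\top)\le\ell$ for all $i$.

Let the $W_i$ be i.i.d., independent of the $\varepsilon_i$, and satisfy~\eqref{eq:weights}. Put
\[
F(z)=\Sigma_\circ z+\sum_{i\in I}W_iX_i^\top\{g_i(X_iz)-Y_i\},\qquad \cU=\{z\in\bbC^d:X_iz\in\cD_i\text{ for all }i\}.
\]

\begin{theorem}\label{thm:main}
There are $R\ge2$ and $c,C>0$, depending only on $\Gamma$, with the following property. If $\Lambda\ge\max\{2,\log(nd)\}$ and $\ell\le c/(b\Lambda)^2$, then there is a random vector $\widehat z\in\bbC^d$ such that:

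(i) with probability at least $1-e^{-\Lambda}$, we have $\widehat z\in\cU$, $F(\widehat z)=0$, and $|z-\widehat z|_\Sigma\le2\Gamma|F(z)|_{\Sigma^{-1}}$ for all $z\in\cU$;

(ii) for every $x\in\bbR^d$ and $1\le t\le\Lambda$, we have $\bbP\{|x^\top(\widehat z-\theta_0)|>C|x|_{\Sigma^{-1}}\sqrt t\}\le e^{-t}$.
\end{theorem}

\begin{proof}
Constants $C$ depend only on $\Gamma$, and $c\le1$ is chosen last. Replacing $X_i$ by $X_i\Sigma^{-1/2}$, $\Sigma_\circ$ by $\Sigma^{-1/2}\Sigma_\circ\Sigma^{-1/2}$ and $\theta_0$ by $\Sigma^{1/2}\theta_0$, we may assume that $\Sigma$ is the identity. Then
\[
\sum_i|X_iv|^2\le|v|^2,\qquad \tr(X_iX_i^\top)\le\ell,\qquad|\Sigma_\circ\theta_0|\le\Gamma .
\]
Write $|v|_X=\max_i|X_iv|\le\sqrt\ell\,|v|$. Derivatives and adjoints of maps that are not holomorphic are taken over $\bbR$, with the inner product $\langle\cdot,\cdot\rangle$.

\emph{Step 1: a globally defined equation.}
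Put $\widetilde g_i(v)=g_i(X_i\theta_0+v)-g_i(X_i\theta_0)$ and $J_i=D\widetilde g_i(0)$. Cauchy's estimate gives $\|D^2\widetilde g_i(v)\|\le2\Gamma b$ for $|v|\le1/(2b)$. Fix a smooth $\chi:\bbR\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For $\varrho=c'/b$ with $c'\le1/4$, define
\[
f_i(v)=\chi(|v|^2/\varrho^2)\,\widetilde g_i(v),\qquad
h_i(v)=J_iv+\chi(|v|^2/\varrho^2)\{\widetilde g_i(v)-J_iv\}.
\]
Both maps are smooth on the whole space and equal $\widetilde g_i$ on $\{|v|\le\varrho\}$. On $\{|v|\le2\varrho\}$ the term in braces is at most $4\Gamma b\varrho^2$ and its derivative is at most $4\Gamma b\varrho$. By the product rule, $\|Dh_i-J_i\|$ is at most an absolute constant times $\Gamma c'$. Fix $c'$ so that this is at most $1/(2\Gamma)$. Then, everywhere,
\begin{equation}\label{eq:surrogate}
\langle v,Dh_i\,v\rangle\ge\frac{|v|^2}{2\Gamma},\qquad |f_i|\le\Gamma,\qquad\|Df_i\|\le C_1,\qquad\|D^2f_i\|+\|D^2h_i\|\le Cb,
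\end{equation}
for some $C_1\ge\Gamma$ depending only on $\Gamma$. Set $R=432\Gamma C_1$.

A \emph{configuration} is a list $\gamma=(w_i,\xi_i)_{i\in I}$ with $w_i$ complex, $|w_i|\le2R$, and $\xi_i$ real, $|\xi_i|\le b$. For $\tau\in[0,1]$ and $\Delta\in\bbC^d$ put
\begin{align*}
G_\tau(\Delta)&=\Sigma_\circ(\Delta+\tau\theta_0)+\sum_iX_i^\top\{h_i(X_i\Delta)+(w_i-1)f_i(X_i\Delta)-\tau w_i\xi_i\},\\
M(\gamma)&=\max\Big\{12\Gamma C_1\Big\|\sum_i|w_i-1|X_i^\top X_i\Big\|,\ \frac1{6\Gamma}\Big\|\sum_iX_i^\top\xi_i\xi_i^\top X_i\Big\|\Big\}.
\end{align*}
Probabilities refer to the random configuration $(W_i,\varepsilon_i)_i$. For it, $G_1(\Delta)=F(\theta_0+\Delta)$ whenever $|\Delta|_X\le\varrho$.

With its prefactor included, each sum in $M$ has mean of norm at most $1/6$, and its terms have norm at most $Cb^2\ell$. For small $c$, changing one pair $(w_i,\xi_i)$ therefore changes $M$ by at most $1$, and Lemma~\ref{lem:cited}(i) gives
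\begin{equation}\label{eq:bad}
\bbP(M>1)\le2d\cdot2^{-1/(Cb^2\ell)}\le e^{-10\Lambda^2}.
\end{equation}

If $M\le3$, then~\eqref{eq:surrogate} gives $\langle v,DG_\tau\,v\rangle\ge|v|^2/(4\Gamma)$ everywhere. So $G_\tau$ is a diffeomorphism of $\bbC^d$ with a $4\Gamma$-Lipschitz inverse. Let $\Delta_\tau$ be its zero and put $Q_\tau=DG_\tau(\Delta_\tau)^{-1}$. If $M>3$, set $\Delta_\tau=0$ and $Q_\tau=0$. In both cases $\Delta_0=0$, $\|Q_\tau\|\le4\Gamma$, and
\begin{equation}\label{eq:ode}
\frac{d}{d\tau}\Delta_\tau=Q_\tau\Big(\sum_iw_iX_i^\top\xi_i-\Sigma_\circ\theta_0\Big).
\end{equation}
In particular, $\Delta_\tau$ and its derivative are bounded by $Cn$.

Now replace $(w_i,\xi_i)$ by $(w_i',\xi_i')$, and suppose that $M\le3$ before and after. Write $\Delta_\tau+\beta_i$ for the new zero. With $G_\tau$ still denoting the original map,
\begin{equation}\label{eq:swap}
G_\tau(\Delta_\tau+\beta_i)=X_i^\top\psi_i,\qquad
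\psi_i=(w_i-w_i')f_i(X_i(\Delta_\tau+\beta_i))-\tau(w_i\xi_i-w_i'\xi_i').
\end{equation}
Since $|\psi_i|\le Cb$, for small $c$ we obtain
\begin{equation}\label{eq:one}
|\beta_i|\le Cb\sqrt\ell,\qquad|\beta_i|_X\le Cb\ell\le\varrho/4 .
\end{equation}

\emph{Step 2: fluctuations.}
We claim that for all $\tau\in[0,1]$, $x\in\bbC^d$ and $2\le q\le4\Lambda$,
\begin{equation}\label{eq:fluct}
\|\langle x,\Delta_\tau-\bbE\Delta_\tau\rangle\|_{L^q}\le C\sqrt q\,|x| .
\end{equation}
Let $\gamma,\gamma'$ be independent copies of the random configuration. Let $\beta_i$ be the change in $\Delta_\tau$ when the $i$th pair of $\gamma$ is replaced by that of $\gamma'$. Put
\[
T=\sup_{|x|=1}\Big(\sum_i\langle x,\beta_i\rangle^2\Big)^{1/2}.
\]
Always $T\le Cn^{3/2}$. We show that $T\le C$ when $M(\gamma),M(\gamma')\le1$.

Fix a unit vector $x$ and let $y$ be its image under the adjoint of $Q_\tau$, so that $|y|\le4\Gamma$. Expand the left side of~\eqref{eq:swap} about $\Delta_\tau$ and take the inner product with $y$. By the second derivative bounds in~\eqref{eq:surrogate},
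\begin{equation}\label{eq:taylor}
|\langle x,\beta_i\rangle|\le|\langle X_iy,\psi_i\rangle|+Cb\sum_{k\in I}|X_ky|\,|X_k\beta_i|^2 .
\end{equation}
The first term is at most $C(|X_iy|+|\xi_i^\top X_iy|+|\xi_i'^\top X_iy|)$. The sum of its squares over $i$ is at most $C$, because $M(\gamma),M(\gamma')\le1$.

For the second term, consider the nonnegative matrix with entries $|X_k\beta_i|^2$. By~\eqref{eq:one}, $\sum_k|X_k\beta_i|^2\le Cb^2\ell$. Applying the definition of $T$ to each row of $X_k$, and to $\ii$ times that row, gives $\sum_i|X_k\beta_i|^2\le2\ell T^2$. By Schur's test the matrix has norm at most $Cb\ell T$. As $\sum_k|X_ky|^2\le C$, inequality~\eqref{eq:taylor} yields $T\le C+Cb^2\ell T$. Hence $T\le C$ for small $c$.

By~\eqref{eq:bad}, $\|T\|_{L^q}\le C+Cn^{3/2}(2e^{-10\Lambda^2})^{1/(4\Lambda)}\le C$. Lemma~\ref{lem:cited}(ii) now gives~\eqref{eq:fluct}.

\emph{Step 3: bias.}
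Put $\mu_\tau=\bbE\Delta_\tau$. By~\eqref{eq:ode} and bounded convergence, $\mu$ is continuously differentiable, and $\mu_0=0$. We prove the implication
\begin{equation}\label{eq:boot}
|\mu_\tau|\le4\Gamma^2+2\quad\Longrightarrow\quad|\mu_\tau'|\le4\Gamma^2+1 .
\end{equation}
Fix a $\tau$ satisfying the hypothesis, and let $q=4\Lambda$. Apply~\eqref{eq:fluct} to the real and imaginary parts of each coordinate of $X_k\Delta_\tau$. Minkowski's inequality in $L^{q/2}$ then gives $\|\,|X_k\Delta_\tau|\,\|_{L^q}\le C\sqrt{q\ell}$, which is at most $\varrho/(4e)$ for small $c$. By Markov's inequality and~\eqref{eq:bad}, the event
\begin{equation}\label{eq:good}
\cE=\{M\le1,\ |\Delta_\tau|_X\le\varrho/4\}\quad\text{satisfies}\quad\bbP(\cE^c)\le ne^{-4\Lambda}+e^{-10\Lambda^2}\le e^{-2\Lambda}.
\end{equation}

Let $\cE_i$ be the event that, after the $i$th pair is replaced by $(0,0)$, we have $M\le2$ and $|\Delta_\tau|_X\le\varrho/2$. This event depends only on the other pairs, and $\cE\subseteq\cE_i$ by~\eqref{eq:one}.

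Fix the other pairs so that $\cE_i$ holds, and let the $i$th pair be any $(w,\xi)$ with $|w|<2R$. Then $M\le3$, and $|\Delta_\tau|_X\le3\varrho/4$ by~\eqref{eq:one}. Near this zero all the cutoffs equal $1$, so $G_\tau$ is holomorphic in $(\Delta,w)$ there. The zero is unique, so the holomorphic implicit function theorem shows that $\Delta_\tau$ is holomorphic in $w$ on $\{|w|<2R\}$. Hence $Q_\tau=Q(w,\xi)$ is a complex matrix that is holomorphic in $w$ on this disc. Moreover $Q(0,\xi)=Q(0,0)$, since $\xi$ enters $G_\tau$ only through $w\xi$. Integrating first over $W_i$ with~\eqref{eq:identity}, and then over $\varepsilon_i$, gives
\[
\bbE_{W_i,\varepsilon_i}\big[Q(W_i,\varepsilon_i)\,W_iX_i^\top\varepsilon_i\big]=(\bbE W_i)\,Q(0,0)X_i^\top\bbE\varepsilon_i=0 .
\]
So the $i$th term of~\eqref{eq:ode} contributes to $\mu'_\tau$ only on $\cE_i^c\subseteq\cE^c$. For small $c$,
\[
|\mu_\tau'|\le4\Gamma^2+n\cdot4\Gamma Rb\sqrt\ell\,e^{-2\Lambda}\le4\Gamma^2+1 .
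\]
This proves~\eqref{eq:boot}. If $|\mu_\tau|$ reached $4\Gamma^2+2$ for a first time $\tau\le1$, integrating~\eqref{eq:boot} would give a contradiction. Hence $|\mu_1|\le4\Gamma^2+1$, and~\eqref{eq:good} holds at $\tau=1$.

\emph{Step 4: conclusion.}
Set $\widehat z=\theta_0+\Delta_1$. On the event $\cE$ for $\tau=1$, we have $\widehat z\in\cU$ and $F(\widehat z)=G_1(\Delta_1)=0$. On this event, (A2) and $M\le1$ give
\[
\langle v,DF\,v\rangle\ge\frac{|v|^2}\Gamma-\Gamma\sum_i|W_i-1|\,|X_iv|^2\ge\frac{|v|^2}{2\Gamma}
\]
throughout the convex set $\cU$. Integrating along the segment from $\widehat z$ to $z$ proves (i). By~\eqref{eq:fluct} and the bound on $\mu_1$, we have $\|x^\top\Delta_1\|_{L^{2t}}\le C\sqrt t\,|x|$. Markov's inequality proves (ii).
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:method}}\label{app:regret}

\subsection{Proof of Lemma~\ref{lem:trim}}

Deleting $i$ multiplies $\det\Sigma$ by $\det(\mathrm{Id}-Z)$, where $Z=\Sigma^{-1/2}\Sigma_{S_i}\Sigma^{-1/2}$ has eigenvalues in $[0,1)$. This factor is at most $e^{-\tr Z}\le e^{-\ell}$. Initially $\Sigma=(1+|I^\circ|)\Sigma_\circ$, and always $\Sigma\succeq\Sigma_\circ$. So there are at most $d\log(1+n)/\ell=n_{\rm b}/2$ deletions.

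For $j\in s$, write $x_j=(x_j-\bar x_s)-(x_0-\bar x_s)$. This gives $x_jx_j^\top\preceq2(|s|+1)\Sigma_s\preceq4K\Sigma_s$. Hence $\Sigma\succeq\widetilde n_jx_jx_j^\top/(4K)$, which says that $a_j\le1$. Also
\[
\sum_ja_j=\sum_{i\in I}\sum_{j\in S_i}\frac{\sigma_j^2}{4K}\le K\sum_{i\in I}\tr(\Sigma^{-1}\Sigma_{S_i})\le Kd .
\]
If $n_j\ge n_{\rm b}$ and the pool contains all offers of $j$, then $\widetilde n_j\ge n_j/2$, and so $\sigma_j^2=4Ka_j/\widetilde n_j\le8K/n_j$. \qed

\subsection{Proof of Theorem~\ref{thm:valid}}

Fix a pool with $E\neq\{0\}$, the other case being trivial. Trimming depends only on the offers, so $I$ is deterministic. We work in $E$ and replace $\theta_0$ by its projection on $E$. This leaves $x_j^\top\theta_0$ unchanged for $x_j\in E$.

For $i\in I$ let $m=|S_i|+1$. Let $O$ be a real $m\times(m-1)$ matrix whose columns form an orthonormal basis of the vectors with zero sum. Put
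\begin{gather*}
X_i=m^{-1/2}O^\top\bar X_{S_i},\qquad g_i^\eta(\zeta)=\sqrt m\,O^\top P_{S_i}^\eta(\sqrt m\,O\zeta),\\
Y_i=\sqrt m\,O^\top e_{A_i},\qquad\cD_i=\{\zeta:\sqrt m\,O\zeta\in\cK_{S_i}(\rho)\}.
\end{gather*}
Since $OO^\top\bar X_{S_i}=\bar X_{S_i}$, we have $X_i^\top X_i=\Sigma_{S_i}$. For the same reason, the map $F$ and the set $\cU$ of Appendix~\ref{app:main}, with $g_i=g_i^{\eta_0}$, are the map $F_{\eta_0}$ and the set $\cU$ of Section~\ref{sec:framework}.

We check (A1)--(A3) with $\Gamma=\max\{2L^2,B\}$ and $b=\sqrt{2K}/\rho$. Shift invariance of the link gives $\bbE Y_i=g_i(X_i\theta_0)$. The noise has length at most $\sqrt{2m}\le b$, and its covariance has norm at most $m\max_ap_0(a|S_i)\le L$. This is (A1). Since $\bar X_{S_i}\theta_0\in\cK_{S_i}$, the convex set $\cD_i$ contains the ball of radius $\rho/\sqrt m\ge1/b$ about $X_i\theta_0$. As $Dg_i=m\,O^\top DP\,O$, Lemma~\ref{lem:link} gives (A2). Finally $\theta_0^\top\Sigma_s\theta_0\le B^2$ for every $s$, and trimming enforces the leverage bound. This is (A3).

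Take $R$, $C_0=C$ and $c_0=c\rho^2/2$ from Theorem~\ref{thm:main}. Its hypotheses hold, because $\dim E\le N$ and $1\le t_j\le\Lambda$. Part (i) fails in some pool with probability at most $(N+1)e^{-\Lambda}\le\delta/5$. By part (ii), the inequalities~\eqref{eq:test} fail in some item pool with probability at most $\delta/5$. They fail in the full pool with probability at most
\[
\sum_je^{-t_j}\le\frac\delta5\sum_j\Big(\frac1N+\frac{a_j}{Kd}\Big)\le\frac{2\delta}5,
\]
by Lemma~\ref{lem:trim}. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

By Hoeffding's inequality, $p_0$ violates~\eqref{eq:band} at $s$ with probability at most $n(s)\delta/(5n)$. These probabilities sum to at most $\delta/5$. We work on the event that no band is violated and, for a regular family, that the conclusion of Theorem~\ref{thm:valid} holds. On it, $p_0\in\Omega^\circ$ implies $p_0\in\Omega$, so Lemma~\ref{lem:pess} applies. Part (a) follows from $\Omega\subseteq\Omega^\circ$ and the band at $s^\star$.

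For a regular family, Lemma~\ref{lem:link} shows that every $p=(\theta,\eta)$ satisfies
\begin{equation}\label{eq:lip}
|\cV(s^\star;p)-\cV(s^\star;p_0)|\le r_{s^\star}\Big\{2L^2\max_{j\in s^\star}|x_j^\top(\theta-\theta_0)|+\dist(\eta,\eta_0)\Big\}.
\end{equation}

(b) By~\eqref{eq:stable}, $\widehat z$ is the only zero of $F_{\eta_0}$ in $\cU$. The test of the full pool thus gives $|x_j^\top(\theta-\theta_0)|\le2C_0\sigma_j\sqrt{t_j}$ on $\Omega$. Since $t_j\le\log(5N/\delta)$, the first bound follows from~\eqref{eq:lip}. The function $a\mapsto a\log(A/a)$ is increasing on $(0,1]$ when $A\ge e$. So for $n_j\ge n_{\rm b}$, Lemma~\ref{lem:trim} gives
\[
\sigma_j^2t_j\le\frac{4K}{\widetilde n_j}\,a_j\log\frac{5Kd}{\delta a_j}\le\frac{8K}{n_j}\log\frac{5Kd}\delta .
\]
This proves~\eqref{eq:main}.

(c) Let $(\theta,\eta)\in\Omega$ and $j\in s^\star$. In the pool of item $j$, let $z$ be a zero of $F_\eta$ that satisfies~\eqref{eq:test}. Then
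\[
F_{\eta_0}(z)=\sum_{i\in I}W_iX_i^\top(g_i^{\eta_0}-g_i^\eta)(X_iz),\qquad\text{and}\qquad|g_i^{\eta_0}-g_i^\eta|\le\omega\ \text{ on }\cD_i .
\]
Since $\sum_iX_i^\top X_i\preceq\Sigma$, we have $|\sum_iX_i^\top v_i|^2_{\Sigma^{-1}}\le\sum_i|v_i|^2$ for all vectors $v_i$. As $|I|\le n_j$, inequality~\eqref{eq:stable} gives $|z-\widehat z|_\Sigma\lesssim\sqrt{n_j}\,\omega$. By Lemma~\ref{lem:trim},
\[
|x_j^\top(\theta-\theta_0)|\le2C_0\sigma_j\sqrt{t_j}+\sigma_j|z-\widehat z|_\Sigma\lesssim\sqrt{\frac{K\log(5N/\delta)}{n_j}}+\sqrt K\,\omega .
\]
Now apply~\eqref{eq:lip}. \qed

\section{Proofs of the Results in Section~\ref{sec:app}}\label{app:applications}

\subsection{Proofs of Theorems~\ref{thm:mnl} and~\ref{thm:lcl}, and the Probit Link}

For the MNL link on $\cK_s$ we have $e^{-2B}/m\le P_a\le e^{2B}/m$, and $\partial_{a'}P_a=-P_aP_{a'}$ for $a\ne a'$. If $\|h\|_\infty\le1/4$, then every $e^{h_a}$, and every average of these numbers, is within $1/3$ of $1$. So
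\[
P_a(u+h)=\frac{P_a(u)e^{h_a}}{\sum_{a'}P_{a'}(u)e^{h_{a'}}}
\]
is holomorphic and has modulus at most $2P_a(u)$. This proves Theorem~\ref{thm:mnl}.

Adding offsets bounded by $2B$ amounts to replacing $B$ by $3B$, and both conditions of Definition~\ref{def:regular} are preserved by averaging. This gives regularity in Theorem~\ref{thm:lcl}. The bound on $\dist$ follows from $|P_a^{\rm MNL}|\lesssim1/m$ and the derivative bound of Lemma~\ref{lem:link}, both applied with $3B$ in place of $B$. \qed

For the probit link, $P_a(u)=\int_{\{y:\,y_a=\max y\}}\varphi(y-u)\,dy$ for a centered nondegenerate Gaussian density $\varphi$. This is an entire function of $u$. By the divergence theorem, $-\partial_{a'}P_a$ is $1/\sqrt2$ times the integral of $\varphi(y-u)$ over the face $\{y_a=y_{a'}=\max y\}$. It is therefore symmetric in $a,a'$ and positive. Since $\cK_s$ is compact modulo shifts, the link is regular, with $L$ depending only on $B$, $K$ and the extreme eigenvalues of the covariance.

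\subsection{Proof of Theorem~\ref{thm:nl}}

By shift invariance we may take $\|u\|_\infty\le B$. Every $e^{u_a/\lambda_k}$, and $V_k$ for every nest that meets $s_+$, then lies between two positive constants. The number of such nests lies between $m/K_0$ and $m$. So the denominator of $P_a$ has order $m$, and $P_a$ has order $1/m$. For $a\in\cN_k$ and $a'\ne a$,
\[
-\partial_{a'}P_a=P_aP_{a'}+\mathbf 1\{a'\in\cN_k\}\Big(\frac1{\lambda_k}-1\Big)\frac{P_aP_{a'}}{\sum_{a''\in s_+\cap\cN_k}P_{a''}} .
\]
This proves (II).

If $\|h\|_\infty$ is at most a small constant, then passing from $u$ to $u+h$ multiplies each of $e^{u_a/\lambda_k}$, $V_k$, $V_k^{\lambda_k}$ and $\sum_lV_l^{\lambda_l}$ by a number within $1/2$ of $1$. Here powers use the principal branch. This proves (I). On the same domain, the numerator of $P_a$ and each $V_l^{\lambda_l}$ have bounded derivatives in their own dissimilarity. Hence $\dist(\eta,\eta')\lesssim\|\lambda-\lambda'\|_\infty$.

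It remains to bound $\omega$. Let $p\in\Omega^\circ$ have parameters $(\theta,\lambda)$, and let $j\in s\cap s'\cap\cN_k$. Write $p(\cN_k|s)$ for the probability of a purchase in nest $k$, and put
\[
y(s)=\log\frac{p(\cN_k|s)}{p(0|s)},\qquad q(s)=\log\frac{p(j|s)}{p(\cN_k|s)}.
\]
Define $y_0,q_0$ in the same way from $p_0$. The form of the link gives $y(s)+\lambda_kq(s)=x_j^\top\theta$. With $[y]=y(s)-y(s')$, and likewise for the other functions, we get $[y]+\lambda_k[q]=0=[y_0]+\lambda_{0k}[q_0]$. Hence
\[
(\lambda_k-\lambda_{0k})[q_0]=-[y-y_0]-\lambda_k[q-q_0],\qquad\text{where }|[q_0]|=\kappa_k(s,s').
\]
All choice probabilities are at least $1/(Lm)$, so $|\log p(a|s)-\log p_0(a|s)|\lesssim\sqrt K\,h(p,p_0,s)$. The same bound then holds for the probability of a nest. Therefore
\[
|\lambda_k-\lambda_{0k}|\,\kappa_k(s,s')\lesssim\sqrt K\{h(p,p_0,s)+h(p,p_0,s')\}.
\]
This is trivially true as well when $s\cap s'\cap\cN_k=\emptyset$. Squaring and averaging over the best coupling gives $\nu\|\lambda-\lambda_0\|_\infty^2\lesssim K\alpha$. So $\omega\lesssim\sqrt{K\alpha/\nu}$, and Theorem~\ref{thm:regret}(c) finishes the proof. \qed

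\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\phi_j(u)$ be the purchase probability when item $j$ is offered alone with utility $u$. Regularity gives $\phi_j\ge1/(2L)$ and $\phi_j'\ge1/(4L)$ on $[-B,B]$.

Give item $j\le d$ the feature $e_j$ and the revenue $1/(2L\phi_j(0))$. The remaining $K-1$ items form a set $T$ and have zero features and revenues. Let $\bbS=\{\{1\},\dots,\{d\}\}$, and log each $\{j\}\cup T$ exactly $n_\star$ times. Put $\epsilon=c\sqrt{K\log d/n_\star}$ with $c=\min\{B,(8L^5)^{-1/2}\}$, so that $\epsilon\le B$. Let $\bbP_j$ and $\bbP_0$ be the laws of the data under $\theta=\epsilon e_j$ and $\theta=0$. Under $\bbP_j$, every output other than $\{j\}$ has regret at least $\epsilon/(8L^2)$.

The laws $\bbP_j$ and $\bbP_0$ differ only on the offers of $\{j\}\cup T$. By Lemma~\ref{lem:link}, with $m=K+1$, each of these has $\chi^2$-divergence at most $Lm(2L^2\epsilon/m)^2\le4L^5\epsilon^2/K$. Thus $\bbE_0(d\bbP_j/d\bbP_0)^2\le\exp(4L^5n_\star\epsilon^2/K)\le\sqrt d$. By the Cauchy--Schwarz inequality, used twice,
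\[
\frac1d\sum_j\bbP_j(\widehat s=\{j\})\le\frac{d^{1/4}}d\sum_j\sqrt{\bbP_0(\widehat s=\{j\})}\le d^{-1/4}<\frac67 .
\]
So for some $j$ the rule errs under $\bbP_j$ with probability at least $1/7$. \qed

\subsection{Proof of Theorem~\ref{thm:burnin}}

Homogeneous polynomials of degree $k$ are the linear functionals on the symmetric $k$-tensors over $\bbR^3$. For the $u$ in the definition of $k$-curved, there are therefore $v_1,\dots,v_M\in[-B,B]$ such that the tensors $f(u,v_l)^{\otimes k}$ form a basis of that space. For $u'\ne u$ close enough to $u$, the tensors $f(u',v_l)^{\otimes k}$ still form a basis, and by continuity
\begin{equation}\label{eq:match}
\frac1M\sum_lf(u,v_l)^{\otimes k}=\sum_l\beta_lf(u',v_l)^{\otimes k}\qquad\text{with all }\beta_l>0 .
\end{equation}
Summing all entries gives $\sum_l\beta_l=1$. None of these choices depends on $d$.

Give items $1,3,\dots,d+1$ the $d$ unit vectors as features, and give item $2$ the zero feature. Consider two priors. Under the first, item $1$ has utility $u$, and items $3,\dots,d+1$ have independent utilities uniform on $\{v_l\}$. Under the second, item $1$ has utility $u'$, and those items have independent utilities equal to $v_l$ with probability $\beta_l$. Take any log made of copies of $\{2\}$ and at most $k$ copies of each $\{1,j\}$, $j\ge3$. By~\eqref{eq:match} and its marginals, the choices have the same law under both priors.

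Let $\bbS=\{\{1\},\{2\}\}$. Give item $1$ the revenue $\phi_2(0)$, item $2$ the revenue $\{\phi_1(u)+\phi_1(u')\}/2$, and the other items zero revenue. The optimal singleton differs between the two priors, and the wrong one loses at least $c_k=|u-u'|/(16L^2)$. On such a log, every rule errs with probability $1/2$ when the prior is chosen by a fair coin.

For (i), log each pair $k$ times and log $\{2\}$ exactly $k(d-1)$ times. For (ii), put mass $1/2$ on $\{2\}$ and spread the rest evenly over the pairs. Some pair then occurs more than $k$ times with probability at most $(d-1)\{n/(2(d-1))\}^{k+1}\le1/4$. So the rule errs with probability at least $3/8$.

Next suppose that $f$ is analytic, has the stated limit, and is not $1$-curved. For each $|u|<B$, some nonzero linear form vanishes on $f(u,v)$ for $|v|\le B$, and hence for all real $v$. Letting $v\to\infty$ shows that its third coefficient is zero. The ratio of the first two coordinates of $f$ is then constant in $v$.

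Finally, for a single nest put $V=e^{u/\lambda}+e^{v/\lambda}$. Up to a positive scalar factor, $f(u,v)$ is the image of $(1,V^{\lambda-1},V^\lambda)$ under an invertible linear map that does not depend on $v$. The monomials of degree $k$ in these three functions are $V^{l\lambda-l'}$ with $0\le l'\le l\le k$. For irrational $\lambda$ the exponents are distinct, so the monomials are linearly independent on any interval. \qed

In a random utility model, adding items never raises the purchase probability of an item already offered. In both lower bounds each logged assortment then earns at most as much as the feasible singleton it contains. The bounds therefore persist if the logged assortments are added to $\bbS$.

\section{Technical Lemmas}

\begin{lemma}\label{lem:weights}
For every $R\ge2$ there is a random variable $W$ satisfying~\eqref{eq:weights}. Any such $W$ satisfies~\eqref{eq:identity} for all $\varphi$ holomorphic near $\{|w|\le R\}$.
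\end{lemma}
\begin{proof}
Put $\beta=2\sum_{k\ge2}R^{-k}=2/(R(R-1))$. With probability $1/(1+\beta)$ let $W=1$. Otherwise let $W=Re^{\ii\vartheta}$, where $\vartheta\in[0,2\pi)$ has the density
\[
\frac1{2\pi}\Big(1-\frac2\beta\sum_{k\ge2}R^{-k}\cos k\vartheta\Big)\ge0 .
\]
For $k\ge2$ we have $\bbE e^{\ii k\vartheta}=-R^{-k}/\beta$, and so $\bbE W^k=0$. Also $\bbE|W-1|\le\beta(R+1)\le6/R$. For~\eqref{eq:identity}, integrate the power series of $w\varphi(w)$ term by term. It converges uniformly on $\{|w|\le R\}$.
\end{proof}

\begin{lemma}\label{lem:link}
Let $P=P_s^\eta$ for an $L$-regular link, and let $m=|s|+1$. On $\cK_s(1/(2L))$, the matrix $DP$ has norm at most $2L^2/m$ as an operator on both $\ell_\infty$ and $\ell_2$. On $\cK_s(\rho)$ we have $\langle v,DP\,v\rangle\ge|v|^2/(2Lm)$ for every complex $v$ with zero sum.
\end{lemma}
\begin{proof}
The $\ell_\infty$ bound is Cauchy's estimate on discs of radius $1/(2L)$. The matrix $DP$ is symmetric on $\cK_s$, and hence on $\cK_s(1/L)$ by the identity theorem. Schur's test then gives the $\ell_2$ bound.

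For $u\in\cK_s$, the real matrix $DP(u)$ has zero row sums. So for $v$ with zero sum,
\[
\langle v,DP(u)v\rangle=\sum_{a<a'}(-\partial_{a'}P_a)|v_a-v_{a'}|^2\ge\frac{|v|^2}{Lm}.
\]
Let $\|h\|_\infty\le\rho$. The map $\zeta\mapsto DP(u+\zeta h/\rho)$ is holomorphic and bounded by $2L^2/m$ on $|\zeta|\le1/(2L)$. Its derivative is thus at most $8L^3/m$ on $|\zeta|\le1/(4L)$. Hence $\|DP(u+h)-DP(u)\|\le8L^3\rho/m=1/(2Lm)$.
\end{proof}

\begin{lemma}[Published inequalities]\label{lem:cited}
(i) \cite[Theorem 1.1]{tropp} Let $Z_i$ be independent positive semidefinite $d\times d$ matrices with $\|Z_i\|\le\beta$ and $\|\sum_i\bbE Z_i\|\le1/6$. Then $\bbP(\|\sum_iZ_i\|\ge1)\le d(e/6)^{1/\beta}\le d\,2^{-1/\beta}$.

(ii) \cite[Theorem 2]{bblm} Let $Z$ be a bounded real function of independent variables, and let $Z^{(i)}$ be its value when the $i$th variable is replaced by an independent copy. For $q\ge2$,
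\[
\|Z-\bbE Z\|_{L^q}\le4\sqrt q\,\Big\|\Big(\sum_i(Z-Z^{(i)})^2\Big)^{1/2}\Big\|_{L^q}.
\]
\end{lemma}

Part (ii) is the sum of the two one-sided bounds of~\cite{bblm}, followed by Jensen's inequality.

\begin{thebibliography}{99}\small

\bibitem{blondel} M.~Blondel, A.~F.~T.~Martins and V.~Niculae. Learning with Fenchel--Young losses. \emph{J. Mach. Learn. Res.} 21, 2020.

\bibitem{bonhomme} S.~Bonhomme, K.~Jochmans and M.~Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

\bibitem{bblm} S.~Boucheron, O.~Bousquet, G.~Lugosi and P.~Massart. Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33:514--560, 2005.

\bibitem{chang} W.~Chang and A.~K.~Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

\bibitem{pasta} J.~Dong, W.~Mo, Z.~Qi, C.~Shi, E.~X.~Fang and V.~Tarokh. PASTA: A unified framework for offline assortment learning. arXiv:2510.01693.

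\bibitem{dunagan} J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. System Sci.} 68, 2004.

\bibitem{hbz} Y.~Han, J.~Blanchet and Z.~Zhou. Improved confidence regions and optimal algorithms for online and offline linear MNL bandits. \emph{NeurIPS}, 2025.

\bibitem{han} Y.~Han, H.~Zhong, M.~Lu, J.~Blanchet and Z.~Zhou. Learning an optimal assortment policy under observational data. arXiv:2502.06777.

\bibitem{jin} Y.~Jin, Z.~Yang and Z.~Wang. Is pessimism provably efficient for offline RL? \emph{ICML}, 2021.

\bibitem{jun} K.-S.~Jun, L.~Jain, B.~Mason and H.~Nassif. Improved confidence bounds for the linear logistic model and applications to linear bandits. arXiv:2011.11222.

\bibitem{koltchinskii} V.~Koltchinskii. Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. \emph{Ann. Statist.} 50, 2022.

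\bibitem{li} G.~Li, C.~Ma and N.~Srebro. Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. arXiv:2205.10671.

\bibitem{lin} L.~Lin, F.~Su, W.~Mou, P.~Ding and M.~J.~Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

\bibitem{lu} M.~Lu, Y.~Han, H.~Zhong, Z.~Zhou and J.~Blanchet. Robust assortment optimization from observational data. arXiv:2602.10696.

\bibitem{mason} B.~Mason, K.-S.~Jun and L.~Jain. An experimental design approach for regret minimization in logistic bandits. arXiv:2202.02407.

\bibitem{neyman} J.~Neyman and E.~L.~Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica} 16:1--32, 1948.

\bibitem{rashidinejad} P.~Rashidinejad, B.~Zhu, C.~Ma, J.~Jiao and S.~Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. arXiv:2103.12021.

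\bibitem{stefanski} L.~A.~Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 1989.

\bibitem{tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12:389--434, 2012.

\bibitem{zhang} Y.~Zhang, Y.~Han, H.~Shan, J.~Blanchet and Z.~Zhou. Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008.

\end{thebibliography}

\end{document}
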